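\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\I}{\mathbb I}
\newcommand{\eps}{\varepsilon}

\title{An Adaptive Overlapping Newton Method with Optimal, Horizon-Independent Complexity for Nonlinear Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce \emph{cubic overlapping temporal decomposition} (COTD), a parallel, inexact Newton method for nonconvex optimal control problems with long horizons. For adaptive overlapping decomposition, Bhan, Mahoney, and Na proved that the KKT residual vanishes, and that the rate is locally linear if the iterates converge to a strict local minimizer. COTD keeps their merit function, changes the local subproblems, and strengthens both conclusions. It brings the mean stagewise KKT residual below $\eps$ in $O(\eps^{-3/2})$ iterations with overlap $O(\eps^{-1/4}\log(1/\eps))$. The constants depend on neither the horizon nor the partition. Every accumulation point satisfies the second-order necessary conditions. If one is nondegenerate, the whole sequence converges to it quadratically, uniformly over the stages. We also prove that deterministic methods that communicate over $B$ stages per round need $\Omega(\eps^{-3/2}+\eps^{-7/4}/B)$ rounds. The iteration bound is therefore optimal, and the overlap is optimal up to the logarithm.
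\end{abstract}

\section{Introduction}
We consider the discrete-time optimal control problem (OCP)
\begin{equation}\label{eq:ocp}
\min_{\{x_k\},\{u_k\}}\ \sum_{k=0}^{N-1}g_k(x_k,u_k)+g_N(x_N)
\quad\text{s.t.}\quad x_{k+1}=f_k(x_k,u_k),\quad x_0=\bar x_0,
\end{equation}
with states $x_k\in\mathbb R^{n_x}$ and controls $u_k\in\mathbb R^{n_u}$. The costs $g_k$ and dynamics $f_k$ are smooth, and no convexity is assumed. When $N$ is large, the stages are shared among processors. Such a scheme scales well only if its iteration count and its subproblem sizes stay bounded as $N$ grows.

Overlapping temporal decomposition (OTD) solves subproblems on overlapping time windows and keeps the middle of each solution. It rests on the exponential decay of sensitivity \cite{NA}, which gives the overlapping Schwarz scheme a local linear rate \cite{NSAZ}. Na, Anitescu, and Kolar \cite{FOTD} placed OTD inside sequential quadratic programming (SQP). With exact local solves and a large fixed overlap, they obtained global convergence and a stagewise linear rate; see \cite{FOGD} for general graphs. The closest work to this paper is the adaptive method AOTD of Bhan, Mahoney, and Na \cite{AOTD}, which chooses overlaps and local tolerances online. Their Theorem~1 states that the KKT residual tends to zero. Their Theorem~2 gives a linear rate in the Euclidean norm, provided that the iterates converge to a strict local minimizer and the Hessian modification vanishes.

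These results leave three questions open. First, their descent arguments lead to $O(\eps^{-2})$ iteration bounds, whose order does not improve with the overlap. Can overlap speed up the \emph{global} phase, and how much is needed? Second, can saddle points be excluded by computations on short windows? Third, can inexact local solves give a fast local rate at every stage?

For centralized methods, cubic regularization replaces $\eps^{-2}$ by $\eps^{-3/2}$ \cite{NP,CGT}. Dimou and O'Neill \cite{DO} obtain this order under equality constraints, together with second-order guarantees and quadratic convergence. Such methods solve a subproblem on the whole horizon. Moreover, a Euclidean $\eps^{-3/2}$ bound, applied with an initial gap of order $N$ and tolerance $\sqrt N\eps$, gives $N^{1/4}\eps^{-3/2}$ iterations for a residual of $\eps$ per stage.

COTD answers the three questions by regularizing each stage separately. It first looks for negative curvature on windows of length about $2\ell$. This search yields a step and a stagewise shift that convexifies the \emph{full} model up to an error $O(\ell^{-2})$, and the decrease from the step pays for the shift. The convexified model is then minimized inexactly by OTD. Balancing $\ell^{-2}$ against the curvature scale $\sqrt\eps$ gives $\ell\approx\eps^{-1/4}$.

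Several ingredients are known. The merit function is that of Di Pillo and Grippo \cite{DG}, used for OTD in \cite{FOTD}. Enlarging the overlap after a failed residual test comes from \cite{AOTD}, forcing terms from \cite{DES}, and elementwise regularization from \cite{CTW}. We use the IMS localization formula \cite{CFKS} and the decay arguments of \cite{DMS,CT}. The lower bound uses the chain of Carmon et al.\ \cite{CDHS}, split into odd and even links as in \cite{SH}. Quadratic bridges that delay information appear in \cite{LTZJ,QZ}, and the exponent $7/4$ is known to be sharp for centralized first-order methods \cite{DZ}.

\emph{Contributions.}
\begin{enumerate}
\item \emph{Global complexity.} COTD reaches mean residual $\eps$ in $O(\eps^{-3/2})$ iterations with overlap $O(\eps^{-1/4}\log(1/\eps))$, uniformly in the horizon and the partition. Its accumulation points are second-order KKT points (Theorem~\ref{thm:global}).
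\item \emph{Stagewise quadratic convergence.} The local rate is quadratic in the maximum norm, in a neighborhood whose radius does not depend on $N$ (Theorem~\ref{thm:local}). One nondegenerate accumulation point suffices for convergence to a strict local minimizer (Corollary~\ref{cor:local}).
\item \emph{Optimality.} The iteration bound cannot be improved, and the overlap cannot be reduced by more than a logarithm (Theorem~\ref{thm:lower}). A change of subproblem is necessary, since the SQP step behind AOTD can need order $\eps^{-2}$ iterations even when computed exactly (Proposition~\ref{prop:sqp}).
\end{enumerate}

\emph{Paper organization.} Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:alg} describes COTD. Sections~\ref{sec:global} and~\ref{sec:local} give the global and local results, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:end} the remaining questions. The proofs are in the appendices.

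\emph{Notation.} Let $n=N+1$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. For a vector $s$ with stage blocks $s_k$, we write $|s|$ for the sequence $(\|s_k\|)_k$ and $\|s\|_q$ for its $\ell_q$ norm. The induced matrix norm $\|\cdot\|_q$ is at most the largest row or column sum of block norms. For a scalar sequence $\theta$, the matrix $\diag(\theta)$ has diagonal blocks $\theta_k\I$. The letters $C,C'$ denote constants that depend only on the number $\Upsilon$ of Section~\ref{sec:global}; their values may change between occurrences.

\section{Preliminaries}\label{sec:pre}
\subsection{The KKT System and the Merit Function}
Put $z_k=(x_k;u_k)$ and $z_N=x_N$. Let $g(z)$ be the objective of \eqref{eq:ocp}, and let $f(z)$ stack $x_0-\bar x_0$ and the defects $x_{k+1}-f_k(z_k)$. For $w=(z,\lambda)$ define
\[
\cL=g+\lambda^Tf,\qquad F=\nabla\cL,\qquad
\Gamma=\nabla^2\cL=\begin{pmatrix}H&G^T\\G&0\end{pmatrix},\qquad
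\varrho=\frac{\|F\|_1}{n}.
\]
We call $\varrho$ the \emph{mean residual}. The \emph{reduced Hessian} is $Z^THZ$, where the columns of $Z$ are an orthonormal basis of $\ker G$. The stage blocks of $w$ are $w_k=(z_k;\lambda_{k+1})$ for $k<N$, with $\lambda_0$ appended to $w_0$, and $w_N=x_N$. Then
\[
\cL(w)=\sum_{k=0}^N\psi_k(w_k)+\sum_{k=1}^N\lambda_k^Tx_k,
\]
where $\psi_N=g_N$ and $\psi_k=g_k-\lambda_{k+1}^Tf_k$, with $\lambda_0^T(x_0-\bar x_0)$ added to $\psi_0$. Hence $\Gamma$ is block tridiagonal, and its off-diagonal blocks are constant and of norm one.

For $\nu\ge1$, we call a point \emph{$\nu$-regular} if
\begin{equation}\label{eq:regular}
\|\Gamma\|\le\nu,\qquad GG^T\succeq\nu^{-1}\I,\qquad \|\nabla g\|^2\le\nu(g+\nu n).
\end{equation}
This property persists when $\nu$ increases. Every point has it for some $\nu$, because $G$ has full row rank. The merit function is the exact augmented Lagrangian
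\[
\phi_\nu=\cL+3\nu^2\|\nabla_\lambda\cL\|^2+\frac1{4\nu}\|\nabla_z\cL\|^2=\cL+\tfrac12F^TDF,
\]
where $D$ is diagonal, with entries $1/(2\nu)$ on $z$ and $6\nu^2$ on $\lambda$. Set
\[
P=\I+\Gamma D,\qquad W=P\Gamma=\Gamma+\Gamma D\Gamma,
\]
so that $\nabla\phi_\nu=PF$. The matrix $W$ is also block tridiagonal. Indeed, $\Gamma_{k+1,k+2}$ maps into the multiplier part of stage $k+1$, whereas $\Gamma_{k,k+1}$ reads only its state part.

\subsection{Overlapping Temporal Decomposition}
Partition the stages $\{0,\dots,N\}$ into arbitrary intervals $\cK_0,\dots,\cK_{M-1}$, called cores. For an overlap $b\ge1$, the window $I_i$ consists of the stages within distance $b$ of $\cK_i$. The \emph{composition} of vectors $d_i$ on the windows $I_i$ is the vector $d$ that agrees with $d_i$ on $\cK_i$ for every $i$.

\section{Main Algorithm}\label{sec:alg}
\subsection{The Model}
COTD adapts the scale $\nu$ and the overlap $b$. It takes a target $\eps\in[0,1/2]$, with the convention $0^{-1/4}=\infty$. At iteration $\tau$ the iterate $w=w^\tau$ is $\nu$-regular, and we set
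\begin{equation}\label{eq:par}
\ell=\ell_\tau=\big\lceil\min\{(\tau+1)^{1/6},\eps^{-1/4}\}\big\rceil,\qquad
\Lambda=7\nu^4,\qquad\sigma=32\Lambda,\qquad\delta=3\Lambda/\ell^2 .
\end{equation}
Thus $\|W\|\le\Lambda$. With all derivatives evaluated at $w$, the model is
\begin{equation}\label{eq:model}
m(s)=(PF)^Ts+\tfrac12s^T\cH s,\qquad \cH=W+\sigma\diag(|F|).
\end{equation}

\subsection{Local Curvature Subproblems}\label{sec:curv}
For each integer $j$, let $J_j$ be the set of stages $k$ with $|k-j\ell|<\ell$. Let $\cH_j$ be the principal submatrix of $\cH$ on $J_j$, and put
$h_j(v)=\frac12v^T\cH_jv+\frac\sigma2\|v\|_3^3$.
On every nonempty $J_j$, in parallel, start from $v_j=0$ and repeat the following.
\begin{enumerate}
\item[(a)] Compute the least eigenvalue $-\kappa$ of $\cH_j+3\sigma\diag(|v_j|)$, and a unit eigenvector $y$ with $\nabla h_j(v_j)^Ty\le0$.
\item[(b)] If $\kappa\le\delta$, stop with $\theta_j=3\sigma|v_j|$. Otherwise, if $|J_j|\kappa^3\le\sigma^2|h_j(v_j)|$, stop with $\theta_j=3\sigma|v_j|+\kappa$.
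\item[(c)] Replace $v_j$ by $v_j+\frac{2\kappa}{3\sigma}y$.
\end{enumerate}
Extend $v_j$ and $\theta_j$ by zero, choose the sign of $v_j$ so that $(PF)^Tv_j\le0$, and let $E_j=-v_j^T\cH v_j$. Select the parity of $j$ with the larger sum of the $E_j$. Let $E$ and $v$ be the sums of $E_j$ and $v_j$ over that parity. Let $\theta$ be the stagewise maximum of \emph{all} the $\theta_j$, and define
\begin{equation}\label{eq:Hhat}
\hat\cH=\cH+\diag(\theta)+\hat\delta\I,\qquad
\hat\delta=\begin{cases}0&\text{if }\cH_j\succeq2\delta\I\text{ for all }j,\\3\delta&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Local Convex Subproblems and Their Inexactness}
The rest of the step approximately minimizes
\[
Q(d)=\nabla m(v)^Td+\tfrac12d^T\hat\cH d+\tfrac\sigma3\|d\|_3^3,
\]
which is strongly convex by Lemma~\ref{lem:curv} below. Subproblem $i$ minimizes $Q$ over vectors supported on $I_i$. It may return any such $d_i$ whose residual $r_i=\nabla Q(d_i)|_{I_i}$ satisfies
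\begin{equation}\label{eq:loc}
\|r_i\|_\infty\le e^{-b/\ell}\,\|d_i\|/\sqrt{|I_i|}.
\end{equation}
If $\nabla m(v)$ vanishes on $I_i$, we take $d_i=0$. Otherwise the local minimizer is nonzero, so any convergent solver meets \eqref{eq:loc} in finitely many steps.

\subsection{Global Conditions and the Full Algorithm}
Let $d$ be the composition of the $d_i$, let $r=\nabla Q(d)$, and let $s=v+d$. The \emph{accuracy condition} is
\begin{equation}\label{eq:acc}
\|r\|\le\tfrac\delta4\|d\|,\qquad \|r\|_\infty\le(\|F\|_\infty+\|v\|_\infty)\|d\|_\infty .
\end{equation}
The \emph{descent condition} is
\begin{equation}\label{eq:desc}
\phi_\nu(w+s)\le\phi_\nu(w)-\tfrac14\Pi,\qquad
\Pi=E+\sigma\|d\|_3^3+\delta\|d\|^2+\sigma\sum_k\|F_k\|\|s_k\|^2 .
\end{equation}

\noindent\textbf{Algorithm 1 (COTD).} Choose $w^0$ and $\nu=\nu^0\ge1$ such that $w^0$ is $\nu^0$-regular. Set $b=1$. For $\tau=0,1,\dots$:

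\smallskip
\noindent\underline{Step 1:} \textbf{Setup.} Form \eqref{eq:par} and \eqref{eq:model} at $w^\tau$.

\noindent\underline{Step 2:} \textbf{Curvature solves (in parallel).} Compute $v$, $E$, and $\hat\cH$.

\noindent\underline{Step 3:} \textbf{Convex solves (in parallel).} Compute $d_i$ satisfying \eqref{eq:loc} and compose them. If \eqref{eq:acc} fails, double $b$ and repeat this step.

\noindent\underline{Step 4:} \textbf{Acceptance.} If the \emph{trial point} $w^\tau+s$ is $\nu$-regular and satisfies \eqref{eq:desc}, set $w^{\tau+1}=w^\tau+s$ and $\Pi^\tau=\Pi$. Otherwise double $\nu$ and return to Step~1.

\begin{remark}
The test \eqref{eq:regular} uses $\|\Gamma\|$ and the least singular value of $G$, as does the accuracy test of AOTD. It can be skipped if $\nu^0=\Upsilon$ below. All other global decisions use only sums and maxima of local scalars.
\end{remark}

\section{Global Convergence}\label{sec:global}
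\subsection{Well-Posedness of the Local Subproblems}
The following assumptions involve one constant $\Upsilon\ge\nu^0$. They are in force throughout Sections~\ref{sec:global} and~\ref{sec:local}.

\begin{assumption}[Stagewise smoothness]\label{as:1}
The point $w^0$ and all trial points lie in a closed convex set $\Omega=\prod_k\Omega_k$. On $\Omega_k$, the Hessian $\nabla^2\psi_k$ is bounded by $\Upsilon$ and is $\Upsilon$-Lipschitz.
\end{assumption}
\begin{assumption}[Regularity]\label{as:2}
The point $w^0$ and all trial points are $\Upsilon$-regular. Moreover, $\cL(w^0)\le\Upsilon n$ and $\|F(w^0)\|^2\le\Upsilon n$.
\end{assumption}

For a fixed problem, both assumptions hold for some $\Upsilon$ if the data are $C^3$ and the trial points stay in a compact set. This is the compactness hypothesis of \cite[Assumption 4]{AOTD}. The constant $\Upsilon$ is independent of $N$ if the stage sets, the data, and their derivatives through order three are bounded uniformly in $k$, and $GG^T$ is uniformly positive definite. The last property follows from the uniform controllability assumed in \cite{AOTD}; see \cite[Lemma 4.1]{FOTD}. We need no condition on the reduced Hessian and no threshold on a boundary penalty. The set $\Omega$ may be unbounded.

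\begin{lemma}[Convexification from local data]\label{lem:curv}
Each loop in Section~\ref{sec:curv} stops after $O(\ell\log2\ell)$ eigenvalue computations, and
\[
m(v)\le-E/2,\qquad\sigma\|v\|_3^3\le E,\qquad\|\theta\|_3^3\le216\sigma^2E,\qquad\hat\cH\succeq\delta\I .
\]
\end{lemma}

The third inequality is the source of horizon independence. Negative curvature in one window shifts the Hessian only in that window, and the total shift is controlled by a decrease that the step actually achieves.

\subsection{Direction Error and Stabilization}
\begin{lemma}[Direction error]\label{lem:error}
Let $d^*$ minimize $Q$ and let $b\ge2\ell\log\ell$. For $q\in\{2,\infty\}$,
\begin{equation}\label{eq:error}
\|d-d^*\|_q+\|r\|_q\le C\Lambda\ell^6e^{-b/(2\ell)}\|d^*\|_q .
\end{equation}
In particular, Step~3 terminates.
\end{lemma}

Unlike the estimate in \cite[Lemma 1]{AOTD}, the bound \eqref{eq:error} does not grow with the number $M$ of subproblems.

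\begin{lemma}[Stabilization and total decrease]\label{lem:stab}
Over the whole run, $\nu\le2\Upsilon$, at most $\log_2(2\Upsilon)$ trial points are rejected, and $\sum_\tau\Pi^\tau\le Cn$. If $\|F^t\|_\infty\ge\omega$ for all $t\le\tau$, where $\omega\in(0,1]$, then $b\le C\ell_\tau\log(2\ell_\tau/\omega)$ through iteration $\tau$.
\end{lemma}

\subsection{Global Complexity of the Algorithm}
The next lemma converts decrease of the merit function into a bound on the next residual.

\begin{lemma}[Residual recursion]\label{lem:rec}
For both choices $(a_\tau,p_\tau)=(\varrho^\tau,\Pi^\tau/n)$ and $(a_\tau,p_\tau)=(\|F^\tau\|,\Pi^\tau)$,
\[
a_{\tau+1}\le\tfrac12a_\tau+C\big(p_\tau+p_\tau^{2/3}+p_\tau^{1/2}/\ell_\tau\big).
\]
\end{lemma}

\begin{theorem}[Global complexity]\label{thm:global}
Under Assumptions~\ref{as:1} and~\ref{as:2}, COTD has the following properties, with $C$ depending only on $\Upsilon$.
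\begin{enumerate}
\item If $\eps=0$, then $\|F^\tau\|\to0$ and $\frac1T\sum_{\tau=1}^T\varrho^\tau\le CT^{-2/3}$ for all $T\ge1$. Every accumulation point is a KKT point with positive semidefinite reduced Hessian.
\item If $\eps>0$, an iterate with $\varrho^\tau\le\eps$ is reached after at most $C\eps^{-3/2}$ executions of Steps~1--4, counting repetitions. Until then, $\ell$ and $b$ are at most $C\eps^{-1/4}\log(1/\eps)$.
\item If $\eps>0$, some iterate with $\tau\le CN\eps^{-3/2}$ satisfies $\|F^\tau\|\le\eps$ and $Z^THZ\succeq-C\sqrt\eps\,\I$.
\end{enumerate}
\end{theorem}

Part~1 contains the conclusion $\|F^\tau\|\to0$ of \cite[Theorem 1]{AOTD}. The factor $N$ in part~3 is the size of the initial merit gap.

\section{Local Quadratic Convergence}\label{sec:local}
Near a nondegenerate minimizer the curvature search returns zero and the shifts in \eqref{eq:Hhat} switch off. Since $W^{-1}PF=\Gamma^{-1}F$, the step then agrees with the exact Newton step up to second order.

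\begin{theorem}[Stagewise quadratic convergence]\label{thm:local}
Let $\eps=0$, and let $w^*\in\Omega$ be a $\Upsilon$-regular KKT point with $Z^THZ\succeq\gamma\I$, where $\gamma>0$. There are $\tau_*,e_*,C_*>0$, depending only on $\Upsilon$ and $\gamma$, with the following property. If $\|w^{\tau}-w^*\|_\infty\le e_*$ for some $\tau\ge\tau_*$, then $w^t\to w^*$ and
\[
\max_k\|w_k^{t+1}-w_k^*\|\le C_*\max_k\|w_k^t-w_k^*\|^2\qquad\text{for all }t\ge\tau .
\]
\end{theorem}

\begin{corollary}\label{cor:local}
Let $\eps=0$. If $\Gamma$ is nonsingular at some accumulation point $(z^*,\lambda^*)$, then $z^*$ is a strict local minimizer of \eqref{eq:ocp}, and the whole sequence converges quadratically to $(z^*,\lambda^*)$.
\end{corollary}

The hypotheses of \cite[Theorem 2]{AOTD} make the reduced Hessian positive definite at the limit. The nondegeneracy required here is therefore also present there.

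\section{Lower Bounds}\label{sec:lower}
\subsection{The Modified SQP Step}
AOTD approximates the step obtained by replacing $H$ in $\Gamma$ with a matrix $\hat H$ such that $Z^T\hat HZ\succeq\gamma_{\rm RH}\I$, for a fixed $\gamma_{\rm RH}>0$. With one subproblem and exact solves it computes exactly this step.

\begin{proposition}\label{prop:sqp}
Let $n_x=n_u=1$, $f_k=u_k$, $g_k=\sin(8\eps u_k)$, $g_N=0$, $\bar x_0=0$, and $w^0=0$, where $0<\eps\le1/2$. For all such matrices $\hat H^\tau$ and all step sizes in $[0,1]$, exact SQP has $\varrho^\tau>\eps$ whenever $\tau\le\gamma_{\rm RH}/(128\eps^2)$.
\end{proposition}

This instance satisfies our assumptions on the whole space with a universal $\Upsilon$, so COTD reaches $\varrho\le\eps$ on it in $O(\eps^{-3/2})$ iterations.

\subsection{Arbitrary Local Methods}
A \emph{$B$-local method} has one deterministic processor per stage. Initially the processors know only $N$, $\eps$, $\Upsilon$, and the dimensions. A round consists of three actions.
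\begin{enumerate}
\item Processor $k$ selects $w_k$ and learns the values and all derivatives of its stage cost and dynamics at $z_k$.
\item Processors at distance at most $B$ exchange arbitrary messages.
\item A coordinator that knows the entire instance broadcasts a bit string. Its length is bounded by an arbitrary number that does not depend on $n_x$ and $n_u$.
\end{enumerate}
Local computation is unlimited. The broadcast covers global decisions such as acceptance tests and changes of overlap.

\begin{theorem}[Rounds versus overlap]\label{thm:lower}
There are universal constants $\Upsilon,c,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, $N\ge\eps^{-1/4}$, and $B\ge1$. For every $B$-local method there is an instance of \eqref{eq:ocp} on which all points selected in the first
\[
c\big(\eps^{-3/2}+\eps^{-7/4}/B\big)
\]
rounds have $\varrho>\eps$. The instance has smooth costs and linear dynamics that are controllable in one step. It satisfies Assumptions~\ref{as:1} and~\ref{as:2} with $w^0=0$ for arbitrary trial points.
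\end{theorem}

Run COTD with singleton cores and deterministic local solvers. Each step uses data within distance $O(b+\ell)$ and $O(1)$ global binary decisions, so it takes $O(1+(b+\ell)/B)$ rounds when messages are relayed. By Theorem~\ref{thm:global}, the total is
\[
O\big(\eps^{-3/2}+\eps^{-7/4}\log(1/\eps)/B\big).
\]
This matches Theorem~\ref{thm:lower} for every $B$, up to the logarithm. In particular, finishing in $O(\eps^{-3/2})$ rounds requires $B=\Omega(\eps^{-1/4})$.

\section{Conclusion}\label{sec:end}
Overlap of order $\eps^{-1/4}$ is necessary and, up to a logarithm, sufficient for temporal decomposition to attain the optimal iteration count $\eps^{-3/2}$ on arbitrarily long horizons. The same method finds second-order points and converges quadratically at every stage.

These results count iterations and communication rounds. A COTD subproblem costs more than the single linear system of AOTD, the constants in \eqref{eq:par} are conservative, and we make no claim about practical running time. For nonlinear dynamics, Assumption~\ref{as:1} remains a hypothesis on the iterates, as in \cite{FOTD,AOTD}. We leave open whether the logarithm can be removed and whether Theorem~\ref{thm:lower} holds in a fixed stage dimension.

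\appendix
\section{Proofs in Section \ref{sec:global}}
\subsection{Auxiliary Estimates}
The first lemma records the arguments of \cite{DMS} and \cite{CT} in the form we need.

\begin{lemma}\label{lem:decay}
Let $X$ be symmetric and block tridiagonal.
\begin{enumerate}
\item[(a)] If $\|X\|,\|X^{-1}\|\le a$, then $\|X^{-1}\|_q$ is bounded in terms of $a$ alone, for all $q\in[1,\infty]$.
\item[(b)] Let $\ell\ge1$ and $\delta=3\Lambda/\ell^2$. If $X\succeq\delta\I$ and the off-diagonal blocks of $X$ have norm at most $\Lambda$, then $\|(X^{-1})_{kl}\|\le(2/\delta)e^{-|k-l|/\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $a\ge1$ and $X^{-1}=\sum_{j\ge0}a^{-2}X(\I-a^{-2}X^2)^j$. Term $j$ has at most $4j+3$ nonzero blocks per row and column, and its norm is at most $(1-a^{-4})^j$. Sum over $j$.

(b) Let $Y=\diag((e^{k/\ell})_k)$. The symmetric part of $YXY^{-1}$ differs from $X$ by at most $2\Lambda(\cosh(1/\ell)-1)\le\delta/2$ in norm. Hence $\|YX^{-1}Y^{-1}\|\le2/\delta$. This gives the claim for $k\ge l$, and symmetry gives the rest.
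\end{proof}

\begin{lemma}\label{lem:merit}
At a $\nu$-regular point the following hold.
\begin{enumerate}
\item[(a)] $\phi_\nu+\nu n\ge\nu^2\|f\|^2$.
\item[(b)] $D^{-1}+\Gamma$ is nonsingular and has exactly $nn_x$ negative eigenvalues. The norms $\|P^{-1}\|_q$ are bounded in terms of any upper bound on $\nu$.
\item[(c)] If $Z^THZ$ has an eigenvalue $-\kappa<0$, then $\lambda_{\min}(W)\le-\kappa/(2+2\nu^3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) From $G^T\lambda=\nabla_z\cL-\nabla g$ we get
\[
|\lambda^Tf|\le\sqrt\nu\,\|f\|(\|\nabla_z\cL\|+\|\nabla g\|)
\le\frac{\|\nabla_z\cL\|^2}{4\nu}+\frac{\|\nabla g\|^2}{\nu}+\frac54\nu^2\|f\|^2 .
\]
Insert this into $\phi_\nu$ and use the last inequality of \eqref{eq:regular}.

(b) The primal block $2\nu\I+H$ of $D^{-1}+\Gamma$ has spectrum in $[\nu,3\nu]$. Its Schur complement satisfies
\[
(6\nu^2)^{-1}\I-G(2\nu\I+H)^{-1}G^T\preceq-(6\nu^2)^{-1}\I .
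\]
Block elimination gives the inertia and bounds the inverse by a polynomial in $\nu$. Apply Lemma~\ref{lem:decay}(a) and $P=(D^{-1}+\Gamma)D$.

(c) Let $z\in\ker G$ correspond to a unit eigenvector, and let $\zeta=-(GG^T)^{-1}GHz$. Then $Hz+G^T\zeta=-\kappa z$ and $\|\zeta\|^2\le\nu^3$. Since $\kappa\le\nu$, the quadratic form of $W$ at $(z,\zeta)$ equals $-\kappa+\kappa^2/(2\nu)\le-\kappa/2$.
\end{proof}

Finally, let $w,w+s\in\Omega$ and put $R=F(w+s)-F-\Gamma s$. The off-diagonal blocks of $\Gamma$ are constant, so Assumption~\ref{as:1} gives
\begin{equation}\label{eq:taylor}
\|\Gamma\|_q\le3\Upsilon,\qquad
\|R_k\|\le\min\{\tfrac\Upsilon2\|s_k\|^2,\,2\Upsilon\|s_k\|\},\qquad
\|R\|^2\le\Upsilon^2\|s\|_3^3 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:curv}}
\emph{Step 1 (termination).} The Hessian of $\|\cdot\|^3$ at $a$ is at most $6\|a\|\I$. Integrating twice gives
\[
\|a+a'\|^3\le\|a\|^3+3\|a\|a^Ta'+3\|a\|\|a'\|^2+\|a'\|^3 .
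\]
Apply this at each stage and use $\|y\|_3\le1$. For $t\ge0$ we obtain
$h_j(v_j+ty)\le h_j(v_j)-\kappa t^2/2+\sigma t^3/2$.
Thus update (c) lowers $h_j$ by at least $2\kappa^3/(27\sigma^2)$, and $h_j(v_j)\le0$ throughout.

An update occurs only when both tests in (b) fail. The first update therefore makes $|h_j|\ge2\delta^3/(27\sigma^2)$, and each later one multiplies $|h_j|$ by at least $1+2/(27|J_j|)$. On the other hand, $\cH_j\succeq-\Lambda\I$ implies $h_j\ge-2|J_j|\Lambda^3/(27\sigma^2)$. Since $|J_j|<2\ell$ and $\Lambda/\delta=\ell^2/3$, there are $O(\ell\log2\ell)$ updates.

\emph{Step 2 (size of the shift).} At termination, $E_j=\sigma\|v_j\|_3^3+2|h_j(v_j)|$. For either stopping rule,
\[
\|\theta_j\|_3^3\le4\big(27\sigma^3\|v_j\|_3^3+\sigma^2|h_j(v_j)|\big)\le108\sigma^2E_j,\qquad
\cH_j+\diag(\theta_j)\succeq-\delta\I .
\]
Distinct windows of equal parity are at distance at least two, so $\cH$ does not couple them. This gives $m(v)\le-E/2$ and $\sigma\|v\|_3^3\le E$. The bound on $\theta$ follows from $\sum_jE_j\le2E$.

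\emph{Step 3 (localization).} Let $\chi_j(k)=\cos(\pi(k-j\ell)/(2\ell))$ on $J_j$, and $\chi_j(k)=0$ elsewhere. Then
\[
\sum_j\chi_j(k)^2=1,\qquad\sum_j\chi_j(k)\chi_j(k+1)=\cos\frac\pi{2\ell}.
\]
Hence $\sum_j\diag(\chi_j)\cH\diag(\chi_j)$ is $\cH$ with its off-diagonal blocks multiplied by $\cos(\pi/(2\ell))$. It differs from $\cH$ by at most $2\Lambda\pi^2/(8\ell^2)\le\delta$ in norm. By Step~2, it dominates $-\diag(\theta)-\delta\I$, so $\cH+\diag(\theta)\succeq-2\delta\I$. If all $\cH_j\succeq2\delta\I$, the same comparison gives $\cH\succeq\delta\I$. In both cases of \eqref{eq:Hhat}, $\hat\cH\succeq\delta\I$.\qed

\subsection{Proof of Lemma \ref{lem:error}}
Put $t=e^{-b/\ell}$, so $t\le\ell^{-2}\le\delta/2$. Let $e_i=d_i-d^*|_{I_i}$. Subtracting $\nabla Q(d^*)|_{I_i}=0$ from the definition of $r_i$ gives
\[
X_ie_i=r_i+\beta_i .
\]
Here $X_i$ is the principal submatrix of $\hat\cH$ on $I_i$ plus the averaged Hessian of the cubic term, which is block diagonal and positive semidefinite. Lemma~\ref{lem:decay}(b) therefore applies to $X_i$. The vector $\beta_i$ has an entry $\hat\cH_{kl}d^*_l$ for each endpoint $k$ of $I_i$ with a neighboring stage $l\notin I_i$, and is zero elsewhere.

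Let $a_i$ be the Euclidean norm of $d^*$ on the stages within distance $b+1$ of $\cK_i$. By \eqref{eq:loc},
$\|d_i\|\le a_i+(t\|d_i\|+2\Lambda a_i)/\delta$.
Hence $\|d_i\|\le4\ell^2a_i$ and $\|r_i\|_\infty\le4\ell^2ta_i/\sqrt{|I_i|}$. Each stage contributes to at most $2b+3$ of the $a_i$, and $a_i^2\le3|I_i|\|d^*\|_\infty^2$. Consequently,
\begin{equation}\label{eq:ri}
\sum_i|I_i|\|r_i\|_\infty^2\le C\ell^4t^2b\|d^*\|^2,\qquad
\max_i\|r_i\|_\infty\le C\ell^2t\|d^*\|_\infty .
\end{equation}

Let $k$ be within distance one of $\cK_i$. All stages outside $I_i$ are at distance at least $b$ from $k$, so Lemma~\ref{lem:decay}(b) gives
\begin{equation}\label{eq:ei}
\|e_{i,k}\|\le C\ell^3\|r_i\|_\infty+C\ell^2\xi_k,\qquad
\xi_k:=\sum_{l:\,|l-k|\ge b}e^{-|k-l|/\ell}\|d_l^*\| .
\end{equation}
Young's convolution inequality yields $\|\xi\|_q\le C\ell t\|d^*\|_q$. For $k\in\cK_i$,
\[
(d-d^*)_k=e_{i,k},\qquad
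(r)_k=r_{i,k}+\sum_{l=k\pm1}\hat\cH_{kl}\big((d-d^*)_l-e_{i,l}\big).
\]
For each $i$, \eqref{eq:ei} is needed at no more than $|I_i|$ stages. For each stage, it is needed for at most three indices $i$. Combining these formulas with \eqref{eq:ri} therefore bounds the left side of \eqref{eq:error} by $C\Lambda\ell^5\sqrt b\,t\|d^*\|_q$. Now use $\sqrt b\,t\le\sqrt\ell\,e^{-b/(2\ell)}$.

Let $\omega'=\min\{1,\|F\|_\infty+\|v\|_\infty\}$. If $\omega'=0$, then $\nabla m(v)=d=r=0$ and \eqref{eq:acc} holds. Otherwise \eqref{eq:acc} holds as soon as the coefficient in \eqref{eq:error} is at most $\min\{\delta/8,\omega'/2\}$, because then $\|d^*\|_q\le2\|d\|_q$. Thus the test passes whenever
\begin{equation}\label{eq:b}
b\ge C\ell\log(\Lambda\ell/\omega').
\end{equation}
This proves termination.\qed

\subsection{Proof of Lemma \ref{lem:stab}}
\emph{Step 1 (acceptance).} Suppose $\nu\ge\Upsilon$. The trial point is $\nu$-regular by Assumption~\ref{as:2}, so it remains to check \eqref{eq:desc}. Put $\Sigma=\sum_k\|F_k\|\|s_k\|^2$. Taylor's formula for $\cL$, H\"older's inequality, and \eqref{eq:taylor} give
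\begin{align*}
\phi_\nu(w+s)-\phi_\nu(w)
&\le(PF)^Ts+\tfrac12s^TWs+\tfrac\Upsilon6\|s\|_3^3+(F+\Gamma s)^TDR+\tfrac12R^TDR\\
&\le m(s)-\tfrac\sigma2\Sigma+3\nu^2\Upsilon\Sigma+\big(\tfrac\Upsilon6+12\nu^2\Upsilon^2\big)\|s\|_3^3\\
&\le m(s)-\tfrac\sigma4\Sigma+\tfrac\sigma{16}\|s\|_3^3 .
\end{align*}
We have $\nabla m(v)=r-\hat\cH d-\sigma\diag(|d|)d$. Using $\hat\cH\succeq\cH$, $\hat\cH\succeq\delta\I$, and \eqref{eq:acc},
\[
m(s)=m(v)+r^Td-d^T\hat\cH d+\tfrac12d^T\cH d-\sigma\|d\|_3^3
\le-\tfrac E2-\tfrac\delta4\|d\|^2-\sigma\|d\|_3^3 .
\]
Lemma~\ref{lem:curv} also gives $\frac\sigma{16}\|s\|_3^3\le\frac14(E+\sigma\|d\|_3^3)$. These three estimates prove \eqref{eq:desc}. Hence $\nu$ is doubled only when $\nu<\Upsilon$, which proves the first two claims.

\emph{Step 2 (total decrease).} The current iterate is always $\nu$-regular. By Lemma~\ref{lem:merit}(a), $V=\phi_\nu(w)+\nu n\ge\nu^2\|f\|^2\ge0$. Initially $V\le Cn$. An accepted step lowers $V$ by at least $\Pi^\tau/4$. A doubling of $\nu$ raises it by at most $9\nu^2\|f\|^2+\nu n\le9V+\Upsilon n$. There are at most $\log_2(2\Upsilon)$ doublings, so the total increase is at most $Cn$. Thus $\sum_\tau\Pi^\tau\le Cn$.

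\emph{Step 3 (overlap).} The overlap is doubled only when \eqref{eq:b} fails. Since $\Lambda\le C$ and $\ell_\tau$ is nondecreasing, the last claim follows.\qed

\subsection{Proof of Lemma \ref{lem:rec}}
Consider an accepted step. Since $P(F+\Gamma s)=\nabla m(s)-\sigma\diag(|F|)s$ and $\nabla m(s)=\nabla m(v)+\cH d$,
\begin{equation}\label{eq:id}
F+\Gamma s=P^{-1}\big[r-\hat\delta d-\diag(\theta+\sigma|d|)d-\sigma\diag(|F|)s\big].
\end{equation}
The new residual is $F+\Gamma s+R$. By Lemmas~\ref{lem:stab} and~\ref{lem:merit}(b), $\sigma\le C$ and $\|P^{-1}\|_q\le C$. Lemma~\ref{lem:curv} and the definition of $\Pi$ bound $\|\theta\|_3$, $\|d\|_3$, and $\|s\|_3$ by $C\Pi^{1/3}$. Hence
\[
\|r-\hat\delta d\|\le4\delta\|d\|\le C\Pi^{1/2}/\ell,\qquad
\|\diag(\theta+\sigma|d|)d\|_{3/2}+\|R\|_{3/2}\le C\Pi^{2/3}.
\]
For $q\in\{1,2\}$, the Cauchy--Schwarz inequality gives
\[
\|\diag(|F|)s\|_q^2\le\|F\|_q\,\big\|(\|F_k\|\|s_k\|^2)_k\big\|_q\le\|F\|_q\Pi .
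\]
The last term of \eqref{eq:id} thus contributes at most $C(\|F\|_q\Pi)^{1/2}\le\frac12\|F\|_q+C'\Pi$. For $q=2$, conclude with $\|\cdot\|\le\|\cdot\|_{3/2}$. For $q=1$, use $\|\cdot\|_1\le n^{1/3}\|\cdot\|_{3/2}$ and $\|\cdot\|_1\le n^{1/2}\|\cdot\|$, and divide by $n$.\qed

\subsection{Proof of Theorem \ref{thm:global}}
Put $A=1$ for the first choice in Lemma~\ref{lem:rec} and $A=n$ for the second. Then $a_0\le CA$ and $\sum_\tau p_\tau\le CA$. By \eqref{eq:par}, $\frac1T\sum_{\tau<T}\ell_\tau^{-2}\le\frac32T^{-1/3}+\eps^{1/2}$. Sum the recursion over $\tau<T$, absorb the terms $a_\tau/2$, and apply H\"older's inequality. For $T\ge A$ this gives
\begin{equation}\label{eq:avg}
\frac1T\sum_{\tau=1}^Ta_\tau\le C\Big[(A/T)^{2/3}+(A/T)^{1/2}\eps^{1/4}\Big].
\end{equation}
Let $\kappa_\tau=\max\{0,-\lambda_{\min}(Z^THZ)\}$ at $w^\tau$. Since $\hat\cH\succeq0$, we have $W\succeq-(\|\theta\|_\infty+3\delta+\sigma\|F\|_\infty)\I$. Lemma~\ref{lem:merit}(c) then yields
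\begin{equation}\label{eq:kappa}
\kappa_\tau^2\le C\big((\Pi^\tau)^{2/3}+\ell_\tau^{-4}+\|F^\tau\|\big).
\end{equation}
Here we used $\|F^\tau\|_\infty^2\le\|F^\tau\|$ if $\|F^\tau\|\le1$, and $\kappa_\tau\le\Upsilon$ otherwise.

\emph{Part 1.} The rate is \eqref{eq:avg} with $A=1$ and $\eps=0$. Since $\Pi^\tau\to0$, Lemma~\ref{lem:rec} gives $\|F^\tau\|\to0$. Since also $\ell_\tau\to\infty$, \eqref{eq:kappa} gives $\kappa_\tau\to0$. Both properties pass to accumulation points, because the projector onto $\ker G$ is continuous.

\emph{Part 2.} Take $T=\lceil C'A\eps^{-3/2}\rceil$, with $C'$ so large that the right side of \eqref{eq:avg} is at most $\eps/3$. For $A=1$, some $\tau\le T$ has $\varrho^\tau\le\eps$. All iterates before the first such one have $\|F\|_\infty\ge\varrho>\eps$, so Lemma~\ref{lem:stab} bounds $b$ as claimed. Repeated steps are caused only by the at most $\log_2(2\Upsilon)+\log_2b$ doublings.

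\emph{Part 3.} Take the same $T$ with $A=n$. We have $\frac1T\sum_{\tau=1}^T\ell_\tau^{-4}\le3T^{-2/3}+\eps$ and $\frac1T\sum_{\tau=1}^T(\Pi^\tau)^{2/3}\le C(n/T)^{2/3}$. By \eqref{eq:kappa}, the average of $\kappa_\tau^2$ over $1\le\tau\le T$ is at most $C\eps$. At most $T/3$ of these indices have $\kappa_\tau^2>3C\eps$, and at most $T/3$ have $\|F^\tau\|>\eps$. Any other index has both required properties.\qed

\section{Proofs in Section \ref{sec:local}}
\subsection{Proof of Theorem \ref{thm:local}}
In this proof, constants may also depend on $\gamma$. Let $w=w^t$ with $t\ge\tau_*$, and suppose $e:=\|w-w^*\|_\infty\le e_*$. By \eqref{eq:taylor} and the convexity of $\Omega$, $\|F\|_\infty\le3\Upsilon e$.

\emph{Step 1 (the model is convex).} Consider $\Gamma(w^*)(z;\zeta)=(a;a')$, with $H$ and $G$ evaluated at $w^*$. Write $z=z'+z''$, where $z'=G^T(GG^T)^{-1}a'$ and $z''\in\ker G$. Then $\gamma\|z''\|\le\|a-Hz'\|$ and $\zeta=(GG^T)^{-1}G(a-Hz)$. Hence $\|\Gamma(w^*)^{-1}\|\le C$.

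A KKT matrix with full-rank Jacobian and positive definite reduced Hessian has one negative eigenvalue per scalar constraint \cite[Theorem 16.3]{NW}. So $\Gamma(w^*)$ has exactly $nn_x$ of them. The difference $\Gamma-\Gamma(w^*)$ is block diagonal and has norm at most $\Upsilon e$. For small $e_*$, the matrix $\Gamma$ therefore has the same inertia, and $\|\Gamma^{-1}\|\le C$. Lemma~\ref{lem:decay}(a) gives $\|\Gamma^{-1}\|_\infty\le C$.

Let $X=D^{1/2}\Gamma D^{1/2}$. By Lemma~\ref{lem:merit}(b), $X$ and $\I+X$ are nonsingular and have equally many negative eigenvalues. Thus $X$ has no eigenvalue in $[-1,0]$, and
\[
D^{1/2}WD^{1/2}=X+X^2\succ0 .
\]
Since $\|W^{-1}\|\le\|\Gamma^{-1}\|\|P^{-1}\|\le C$, we get $\cH\succeq W\succeq c_*\I$, with $c_*>0$ depending only on $\Upsilon$ and $\gamma$. Choose $\tau_*$ so that $2\delta\le c_*$ for all $t\ge\tau_*$ and $\nu\le2\Upsilon$. Then $v=0$, $\theta=0$, $\hat\delta=0$, and $s=d$.

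\emph{Step 2 (contraction).} The accepted step satisfies $(\cH+\sigma\diag(|d|))d=r-PF$. Apply Lemma~\ref{lem:decay}(b) with $\max\{1,\sqrt{3\Lambda/c_*}\}$ in place of $\ell$. It bounds the inverse of this matrix in $\|\cdot\|_\infty$ by a constant. By \eqref{eq:acc},
\[
\|d\|_\infty\le C(e\|d\|_\infty+e).
\]
For small $e_*$ this gives $\|d\|_\infty\le Ce$, and then $\|r\|_\infty\le Ce^2$. Now \eqref{eq:id} yields $\|F+\Gamma d\|_\infty\le Ce^2$. Also, \eqref{eq:taylor} with $s=w^*-w$ yields $\|F-\Gamma(w-w^*)\|_\infty\le\Upsilon e^2/2$. Subtracting and applying $\Gamma^{-1}$, we obtain
\[
\|w+d-w^*\|_\infty\le C_*e^2 .
\]
Reduce $e_*$ so that $C_*e_*\le1/2$. The theorem follows by induction on $t$.\qed

\subsection{Proof of Corollary \ref{cor:local}}
The accumulation point lies in $\Omega$ and is $\Upsilon$-regular, since both conditions are closed. By Theorem~\ref{thm:global}, it is a KKT point with $Z^THZ\succeq0$. If $Z^THZy=0$, then $HZy=-G^T\zeta$ for some $\zeta$, so $(Zy;\zeta)\in\ker\Gamma$ and $y=0$. The reduced Hessian is thus positive definite, and $z^*$ is a strict local minimizer. Some iterate with $\tau\ge\tau_*$ lies within distance $e_*$ of the point, so Theorem~\ref{thm:local} applies.\qed

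\section{Proofs in Section \ref{sec:lower}}
\subsection{Proof of Proposition \ref{prop:sqp}}
The constraints are linear and the initial point is feasible, so every primal step $\Delta z$ lies in $\ker G$. The Newton equations give $\Delta z^T\hat H\Delta z=-\nabla g^T\Delta z$, and hence $\|\Delta z\|\le8\eps\sqrt N/\gamma_{\rm RH}$. In the stated range of $\tau$ it follows that $\sum_k|u_k^\tau|\le N/(16\eps)$. Since $\nabla_{u_k}\cL+\nabla_{x_{k+1}}\cL=8\eps\cos(8\eps u_k)$ and $\cos t\ge1-|t|$,
\[
\sqrt2\,\|F^\tau\|_1\ge8\eps\Big(N-8\eps\sum_k|u_k^\tau|\Big)\ge4\eps N\ge2\eps n .
\]
Thus $\varrho^\tau>\eps$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
\emph{Step 1 (the chain).} Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. The chain of \cite{CDHS} is the sum $h$, on $\mathbb R^p$, of the links
\[
-\Psi(1)\Phi(t_1)\quad(j=1),\qquad
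\Psi(-t_{j-1})\Phi(-t_j)-\Psi(t_{j-1})\Phi(t_j)\quad(2\le j\le p).
\]
By \cite[Lemmas 1 and 2]{CDHS}, the functions $\Psi,\Phi$ are smooth and bounded, each of their derivatives is bounded, and
\begin{equation}\label{eq:chain}
|t_p|<1\quad\Longrightarrow\quad\|\nabla h(t)\|_\infty>1 .
\end{equation}
On $\mathbb R^p$, the norm $\|\cdot\|_\infty$ is taken coordinatewise. Let $h^o$ and $h^e$ be the sums of the odd and even links. Within each sum, the links use disjoint coordinates. So there is a universal $c_0\ge1$ such that $\|\nabla h^o\|_\infty\le c_0$ and $\nabla h^e$ is $c_0$-Lipschitz in $\|\cdot\|_\infty$. Set
\[
\alpha=10\sqrt\eps,\qquad p=\lfloor\alpha^{-3}\rfloor,\qquad
L=\lfloor(10c_0^2\alpha)^{-1/2}\rfloor,\qquad S=\lceil L/B\rceil .
\]
For small $\eps_0$ we have $\alpha\le1$, $p\ge2$, $L\ge1$, and $N\ge4L$.

\emph{Step 2 (the instance).} Let
\[
\cA=\{4La+j:\ 0\le a<\lfloor N/(4L)\rfloor,\ 0\le j<L\}.
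\]
Then $|\cA|\ge n/16$, and the sets $\cA$ and $\cA+2L$ are more than $L$ apart. Let $U\in\mathbb R^{\bar n\times p}$ have orthonormal columns $e_1,\dots,e_p$, to be chosen in Step~4. The state is $x_k=(x_{k,i})_{i\in\cA}$. The control is $u_k=(y_k,a_k)$ with $y_k=(y_{k,i})_{i\in\cA}$. Each of $x_{k,i}$, $y_{k,i}$, $a_k$ lies in $\mathbb R^{\bar n}$. The dynamics are $x_{k+1}=y_k$, with $\bar x_0=0$.

For each $i\in\cA$ we join stages $i$ and $i+2L$ by a \emph{bridge}, with increments
\[
\xi_0=y_{i,i}-\frac{a_i}{\sqrt L},\qquad
\xi_j=y_{i+j,i}-x_{i+j,i}\ \ (0<j<2L),\qquad
\xi_{2L}=\frac{a_{i+2L}}{\sqrt L}-x_{i+2L,i}.
\]
The bridge adds $\frac12\|\xi_j\|^2$ to $g_{i+j}$ for $0\le j\le2L$. It also adds $\alpha^3h^o(U^Ta_i/\alpha)$ to $g_i$ and $\alpha^3h^e(U^Ta_{i+2L}/\alpha)$ to $g_{i+2L}$. There are no other costs.

Each stage has at most one chain term. Its value, gradient, Hessian, and third derivative have norms $O(\alpha^3p)$, $O(\alpha^2\sqrt p)$, $O(\alpha)$, and $O(1)$, all of which are $O(1)$. The quadratic part $q_k$ of $g_k$ satisfies $0\preceq\nabla^2q_k\preceq2\I$ and $\|\nabla q_k\|^2\le4q_k$. Finally, $GG^T\succeq\I$. Both assumptions therefore hold on the whole space, with $w^0=0$ and a universal $\Upsilon$.

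\emph{Step 3 (the residual is large).} We claim that $\varrho(w)>\eps$ whenever $e_p^Ta_i=0$ for all $i\in\cA$. For bridge $i$, put $t=U^Ta_i/\alpha$, $t'=U^Ta_{i+2L}/\alpha$, and
\[
\rho_i=\|\nabla_{a_i}\cL\|+\|\nabla_{a_{i+2L}}\cL\|
+\frac1{\sqrt L}\sum_{k=i}^{i+2L-1}\big(\|\nabla_{y_{k,i}}\cL\|+\|\nabla_{x_{k+1,i}}\cL\|+\|\nabla_{\lambda_{k+1,i}}\cL\|\big).
\]
Direct differentiation and telescoping give
\begin{gather*}
\nabla_{a_i}\cL=\alpha^2U\nabla h^o(t)-\frac{\xi_0}{\sqrt L},\qquad
\nabla_{a_{i+2L}}\cL=\alpha^2U\nabla h^e(t')+\frac{\xi_{2L}}{\sqrt L},\\
\xi_j-\xi_{j+1}=\nabla_{y_{i+j,i}}\cL+\nabla_{x_{i+j+1,i}}\cL,\qquad
\frac{a_{i+2L}-a_i}{\sqrt L}=\sum_{j=0}^{2L}\xi_j+\sum_{k=i}^{i+2L-1}\nabla_{\lambda_{k+1,i}}\cL .
\end{gather*}
Suppose that $\rho_i\le\alpha^2/2$. The first three identities imply
\[
\|\nabla h^o(t)+\nabla h^e(t')\|_\infty\le\tfrac12,\qquad
\|U^T\xi_j\|_\infty\le\sqrt L\,(c_0\alpha^2+\rho_i).
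\]
The fourth then gives
\[
\alpha\|t'-t\|_\infty\le L(2L+1)(c_0\alpha^2+\rho_i)+L\rho_i\le5c_0L^2\alpha^2 .
\]
Hence $\|\nabla h(t)\|_\infty\le\frac12+5c_0^2L^2\alpha\le1$. This contradicts \eqref{eq:chain}, because $t_p=0$. So $\rho_i>\alpha^2/2$ for every $i$.

In $\sum_i\rho_i$, each block $F_k$ contributes at most one term of weight one and at most $3L$ terms of weight $L^{-1/2}$. These terms use disjoint components of $F_k$. By the Cauchy--Schwarz inequality, $\sum_i\rho_i\le3\|F\|_1$. Therefore $\varrho>\alpha^2/96>\eps$.

\emph{Step 4 (hiding the last direction).} Let $\mathcal I_j$ be the instance that keeps only links $1,\dots,j$. It depends only on $e_1,\dots,e_j$. The number of possible broadcast sequences in $pS$ rounds is bounded independently of $\bar n$. For large $\bar n$ we can therefore choose $e_1,\dots,e_p$ in turn as follows. Take a unit vector $e_j$ orthogonal to its predecessors and to every $a_k$ selected on $\mathcal I_{j-1}$ in the first $pS$ rounds, under every broadcast sequence.

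Fix a broadcast sequence. We show by induction on $j$ that the runs on $\mathcal I_{j-1}$ and $\mathcal I_j$, including all oracle answers, agree through round $(j-1)S$. The case $j=1$ is vacuous. Assume the claim for some $j<p$.

The two instances differ only at the stages that hold link $j$. These are more than $L$ away from the stages that will hold link $j+1$. A differing answer first occurs in round $(j-1)S+1$ or later, and it needs at least $S$ exchanges to travel that far. Hence the latter stages select the same points on $\mathcal I_{j-1}$ and $\mathcal I_j$ through round $jS$. These points satisfy $e_j^Ta_k=0$, so link $j+1$ vanishes in a neighborhood of each of them. Adding that link therefore changes no answer through round $jS$. This is the claim for $j+1$.

Apply the case $j=p$ to the sequence that the coordinator actually broadcasts on $\mathcal I_p$. All points selected in the first $(p-1)S$ rounds satisfy $e_p^Ta_k=0$, and so they have $\varrho>\eps$ by Step~3. Finally,
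\[
(p-1)S\ge\tfrac12(p-1)(1+L/B)\ge c\big(\eps^{-3/2}+\eps^{-7/4}/B\big)
\]
for a universal $c>0$.\qed

\end{document}
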